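# On the Strong Converse and Second-Order Rate of Shifted Abelian Group Codes Over Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete memoryless channel whose input alphabet is a finite Abelian group $G$. Let $M^*(n,\epsilon)$ be the size of the largest shifted group code of length $n$ with average error probability at most $\epsilon\in(0,1)$. For every group and channel we prove that $\log M^*(n,\epsilon)=nC+O(\sqrt n)$, where $C$ is a finite minimax over the cosets of $G$. In particular, the strong converse holds. We also determine the coefficient of $\sqrt n$, in single-letter form, when the channel is symmetric or satisfies a nondegeneracy condition. The condition holds for all channels with linearly independent rows and for almost all channels with at least two outputs. An example shows that the second-order formula can fail without these assumptions.

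## I. Introduction

A classical question in information theory is how much rate is lost when a code must have algebraic structure. Elias [1] and Dobrushin [2] showed that linear codes lose nothing on symmetric channels. Ahlswede [3] showed that there is a loss on general channels, and Ahlswede and Gemma [4] found the capacity of shifted linear codes. Como and Fagnani [5] found the capacity of Abelian group codes on symmetric channels.

For arbitrary channels, Sahebi and Pradhan [6] gave lower and upper bounds on the capacity of shifted Abelian group codes. They later gave a single-letter expression based on time sharing between cosets [7]. Pang, Pradhan and Mahdavifar [8] rederived it from one-shot bounds and extended it to classical-quantum channels. These capacity results are first-order statements for vanishing error probability. For unrestricted codes, by contrast, the optimal size at fixed error probability is known through the term of order $\sqrt n$ [9]–[11].

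This paper carries the theory of shifted Abelian group codes to that order. For every $G$, every channel and every $\epsilon\in(0,1)$, we prove
$$\log M^*(n,\epsilon)=nC+O(\sqrt n).\tag{1}$$
If the channel is symmetric or nondegenerate (Definition III.1), we prove
$$\log M^*(n,\epsilon)=nC-L(\epsilon)\sqrt n+o(\sqrt n),\tag{2}$$
with a single-letter coefficient $L(\epsilon)$. The converses apply to every shifted group code, and not only to an ensemble average. To our knowledge, (1) is new for general groups, and (2) is new on asymmetric channels even for $G=\mathbb Z_2$.

We do not claim the value of $C$ as new for cyclic groups. For noncyclic groups it amends the earlier expressions, which use only subgroups of the form $\bigoplus_i p_i^{\theta_i}\mathbb Z_{p_i^{r_i}}$ (see [8, eq. (16)]). Section IV-C shows that other subgroups are needed.

Several tools come from earlier work. Random homomorphisms, subcode constraints and time sharing over cosets are from [5]–[7]. Our two one-shot lemmas are variants of those in [8], the second in the style of Verdú and Han [12]. The passage to a balanced subcode is a form of wringing [13]–[15]. Near-independence of short blocks in good codes was studied by Shamai and Verdú [16], and Gaussian limits for codes without short parity checks go back to Sidel'nikov [17]. The main new step is to show that the dependence among the symbols of a nearly optimal group code cannot be exploited at the scale $\sqrt n$.

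Section II fixes notation, Section III proves the lower and upper bounds, and Section IV treats special cases. Three auxiliary lemmas are proved in the Appendix.

## II. Definitions and Notation

*1) Channels and codes.* Let $G$ be a nontrivial finite Abelian group of exponent $m$, and let $W(y|x)$ be a channel from $G$ to a finite set $\mathcal Y$. We also write $W$ for its memoryless extensions. For nonempty $A\subseteq G^n$, put
$$W_A(y)=\frac1{|A|}\sum_{x\in A}W(y|x).$$
The channel is *symmetric* if $G$ acts on $\mathcal Y$ with $W(g\cdot y\,|\,g+x)=W(y|x)$.

A *code* always means a shifted group code, that is, a coset $\mathcal C=v+J$ of a subgroup $J\le G^n$. A decoder assigns disjoint decoding sets to the codewords, and the transmitted codeword is uniform on $\mathcal C$. We write $M^*(n,\epsilon)$ for the largest size of a code with error probability at most $\epsilon$, and $C_G$ for the largest rate achievable with vanishing error probability.

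Logarithms are natural. Constants in $O(\cdot)$ may depend on $G$, $W$ and $\epsilon$. Any other dependence is shown by a subscript.

*2) A family of subgroups.* Let $T$ be the set of prime powers $p^t>1$ dividing $m$. Let $A$ be a finite Abelian group of exponent dividing $m$, and put $A[q]=\{a\in A:qa=0\}$. For $B\subseteq T$ define
$$A_B=\sum_{p^t\in T}p^{\,t-\beta_p(t)}A[p^t],\qquad \beta_p(t)=|B\cap\{p,p^2,\dots,p^t\}|.$$
Let $\rho_{p^t}(A)$ be $\log p$ times the number of summands $\mathbb Z_{p^u}$ with $u\ge t$ in the primary decomposition of $A$. Call $(B,B')$ an *exchange pair* if $B'$ is obtained from $B$ by replacing some $p^t\in B$ with $p^{t+1}\in T\setminus B$.

The following lemma is a form of the classical description of fully invariant subgroups [18].

**Lemma II.1.** *For finite Abelian groups of exponent dividing $m$:*

(a) *$(A\oplus A')_B=A_B\oplus A'_B$, and every homomorphism $A\to A'$ maps $A_B$ into $A'_B$.*

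(b) *$\log|A_B|=\sum_{q\in B}\rho_q(A)$, and $A_T=A$.*

(c) *If $A'$ is a proper subgroup of $A$, there is $q\in T$ such that $A'_B\ne A_B$ for every $B\ni q$.*

(d) *If $(B,B')$ is an exchange pair, then $A_{B'}\le A_B$.*

(e) *For each $a\in A$ there is a set $B=B(a)$ such that $a\in A_B$ and $\{\varphi(a):\varphi\in\mathrm{Hom}(A,H)\}=H_B$ for every $H$.*

*Proof.* See Appendix A.

*3) Information densities.* Vectors are indexed by the nonempty sets $B\subseteq T$, and vector inequalities are coordinatewise. For $H\le G$, let $\imath_H(x,y)$ have coordinates
$$\imath_{H,B}(x,y)=\log\frac{W(y|x)}{W_{x+H_B}(y)},$$
with value $-\infty$ if $W(y|x)=0$. These are uniformly bounded where $W(y|x)>0$.

Let $S$ be a coset of $H$, let $X$ be uniform on $S$, and let $Y$ be the output. Write $I(S)$ and $V(S)$ for the mean vector and covariance matrix of $\imath_H(X,Y)$. Thus
$$I_B(S)=I(X;Y\mid X+H_B).$$
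For a distribution $\lambda$ on the set of all cosets of all subgroups of $G$, put
$$I(\lambda)=\sum_S\lambda_SI(S),\qquad V(\lambda)=\sum_S\lambda_SV(S).$$
Let $Z^\lambda$ be a centered Gaussian vector with covariance $V(\lambda)$, which may be singular.

Suppose $K'\le K\le G^n$ and the law of $X$ is invariant under translation by $K'$. Given $X+K'$, the output has law $W_{X+K'}$. Hence
$$\mathbb E\log\frac{W(Y|X)}{W_{X+K}(Y)}-\mathbb E\log\frac{W(Y|X)}{W_{X+K'}(Y)}=\mathbb E\,D(W_{X+K'}\|W_{X+K}).\tag{3}$$

*4) Covers.* A *cover* is a vector $\mu$ with entries in $[0,1]$ such that $\sum_{B\ni q}\mu_B\ge1$ for each $q\in T$. By Lemma II.1(b), every cover satisfies
$$\log|A|\le\sum_B\mu_B\log|A_B|.\tag{4}$$
Put $\Phi(f)=\min_\mu\langle\mu,f\rangle$, where the minimum is over covers. This function is concave, positively homogeneous and Lipschitz.

## III. Bounds on the Size of Abelian Group Codes

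Using the minimax theorem, define
$$C=\max_\lambda\Phi(I(\lambda))=\min_\mu\max_S\sum_B\mu_BI_B(S).\tag{5}$$
Let $\Lambda$ be the set of maximizing distributions and $\mathcal M$ the set of minimizing covers. Call $B$ *active* if $\mu_B>0$ for some $\mu\in\mathcal M$. By convexity, some $\mu^*\in\mathcal M$ is positive on all active sets. Put $h(s)=\max_{\mu\in\mathcal M}\langle\mu,s\rangle$ and
$$L(\epsilon)=\inf\left\{h(s):\ \lambda\in\Lambda,\ \ P\big(Z^\lambda_B\le s_B\text{ for all active }B\big)\ge1-\epsilon\right\}.\tag{6}$$
This number is finite, because large vectors $s$ are feasible and the active coordinates of feasible vectors are bounded below.

### A. Lower bound

**Theorem III.1.** *For every $G$, every $W$ and every $\epsilon\in(0,1)$,*
$$\log M^*(n,\epsilon)\ge nC-L(\epsilon)\sqrt n-o(\sqrt n).$$

**Proof.** We analyze a random affine encoder and then choose its parameters.

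*1) Construction of the ensemble.* Fix cosets $S_1,\dots,S_n$ of subgroups $H_1,\dots,H_n\le G$, and a finite Abelian group $J$ of exponent dividing $m$. Choose $\varphi_j\in\mathrm{Hom}(J,H_j)$ and $v_j\in S_j$ uniformly and independently. Encode $a\in J$ as $x(a)=(\varphi_j(a)+v_j)_{j\le n}$. The next lemma supplies the group $J$.

**Lemma III.2.** *Suppose $f_{B'}\le f_B$ for every exchange pair $(B,B')$. Then some $J$ of exponent dividing $m$ satisfies*
$$\log|J|\ge\Phi(f)-\log m,\qquad \log|J_B|\le\max(f_B,0)\quad\text{for all }B.$$

*Proof.* See Appendix B.

*2) Error analysis.*

**Lemma III.3.** *Let $X_1,\dots,X_n$ be independent, with $X_j$ uniform on $S_j$, and let $Y_1,\dots,Y_n$ be the outputs. Suppose that for some $\gamma>0$,*
$$P\Big(\sum_j\imath_{H_j,B}(X_j,Y_j)\ge\log|J_B|+\gamma\ \text{ whenever }J_B\ne0\Big)\ge1-\epsilon+2^{|T|}e^{-\gamma}.\tag{7}$$
*Then $M^*(n,\epsilon)\ge|J|$.*

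*Proof.* On receiving $y$, the decoder outputs $a$ if it is the only message for which $(x(a),y)$ passes all the tests in (7).

Suppose $a$ is sent. The word $x(a)$ is uniform on $\prod_jS_j$ and independent of the $\varphi_j$. It therefore passes the tests with the probability on the left of (7).

Let $d\ne0$, $B=B(d)$ and $K=\prod_j(H_j)_B$. Since $d\in J_B$, test $B$ is among those performed. By Lemma II.1(e), given $x(a)$ and $y$, the word $x(a+d)$ is uniform on $x(a)+K$. The ratio $W(y|x')/W_{x(a)+K}(y)$ has mean one over $x'$ in this coset. By Markov's inequality, $x(a+d)$ passes test $B$ with probability at most $e^{-\gamma}/|J_B|$.

At most $|J_B|$ elements $d$ have $B(d)=B$. The union bound now shows that some encoder in the ensemble has success probability at least $1-\epsilon$. This encoder is injective, since a nontrivial kernel would prevent any message from being the only one to pass. Its image is a code of size $|J|$. ∎

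*3) Choice of the parameters.* Fix $\theta>0$ and a feasible pair $(\lambda,s)$ in (6) with $h(s)\le L(\epsilon)+\theta$. Write $Z=Z^\lambda$ and $u(z)=\max_{B\text{ active}}(z_B-s_B)$.

We have $P(u(Z)<\theta)>1-\epsilon$. This is clear if $P(u(Z)\le0)=1$. Otherwise $u$ takes both positive and nonpositive values on the support of $Z$, which is a linear subspace, so $P(0<u(Z)<\theta)>0$.

Add $\theta$ to the active coordinates of $s$, and make the others so large that $P(Z<s)>1-\epsilon$. Then replace each $s_B$ by the least $s_{B'}$ for which $Z_{B'}=Z_B$ almost surely. This preserves the probability and does not increase $h$. We now have
$$P(Z<s)>1-\epsilon,\qquad h(s)\le L(\epsilon)+O(\theta),\tag{8}$$
and $s_B=s_{B'}$ whenever $Z_B=Z_{B'}$ almost surely.

For $\delta>0$ consider
$$c(\delta)=\max_{\lambda'}\Phi(I(\lambda')-\delta s)=\min_\mu\Big[\max_S\langle\mu,I(S)\rangle-\delta\langle\mu,s\rangle\Big],$$
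with optimizers $\lambda^\delta$ and $\mu^\delta$. As $\delta\to0$, every limit point of $\mu^\delta$ lies in $\mathcal M$. Therefore
$$c(\delta)\ge C-\delta\langle\mu^\delta,s\rangle\ge C-\delta h(s)-o(\delta).$$

Take $\delta=n^{-1/4}$ and $\lambda^{(n)}=(1-\delta)\lambda+\delta\lambda^\delta$. Choose $S_1,\dots,S_n$ so that each coset $S$ occurs $n\lambda^{(n)}_S+O(1)$ times. Put
$$f=\sum_jI(S_j)-\sqrt n\,s=n\big[(1-\delta)I(\lambda)+\delta\,(I(\lambda^\delta)-\delta s)\big]+O(1).$$
Concavity of $\Phi$ gives
$$\Phi(f)\ge n[(1-\delta)C+\delta c(\delta)]-O(1)\ge nC-h(s)\sqrt n-o(\sqrt n).\tag{9}$$

Let $(B,B')$ be an exchange pair. By Lemma II.1(d) and (3), $I_{B'}(S)\le I_B(S)$ for every $S$. If $I_{B'}(\lambda)<I_B(\lambda)$, then $f_{B'}\le f_B$ for large $n$, because $\lambda^{(n)}\to\lambda$. If equality holds, then by (3) the two information densities agree almost surely for each $S$ in the support of $\lambda$. In that case $Z_B=Z_{B'}$, so $s_B=s_{B'}$ and again $f_{B'}\le f_B$.

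We may thus take $J$ from Lemma III.2. With $\gamma=\log n$, the left side of (7) is at least
$$P\Big(n^{-1/2}\sum_j\big(\imath_{H_j,B}(X_j,Y_j)-I_B(S_j)\big)\ge-s_B+\frac{\log n}{\sqrt n}\ \text{ for all }B\Big).$$
By the central limit theorem, its lower limit is at least $P(Z>-s)=P(Z<s)>1-\epsilon$. Hence Lemma III.3 applies for large $n$. Combining (8) and (9) and letting $\theta\to0$ proves the theorem. ∎

### B. Upper bound

**Definition III.1.** The channel is *nondegenerate* if $W_{x+K'}\ne W_{x+K}$ for every $w\ge1$, every $x\in G^w$, every product $K=K_1\times\dots\times K_w$ of subgroups of $G$, and every proper subgroup $K'$ of $K$.

In words, imposing a parity check on independent uniform inputs always changes the output distribution.

**Lemma III.4.** *A channel with linearly independent rows is nondegenerate. For each $G$ and each $\mathcal Y$ with $|\mathcal Y|\ge2$, Lebesgue-almost every channel is nondegenerate.*

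*Proof.* See Appendix C.

**Theorem III.5.** *Let $\epsilon\in(0,1)$.*

(a) *For every $G$ and $W$, $\ \log M^*(n,\epsilon)\le nC+O(\sqrt n)$.*

(b) *If $W$ is nondegenerate or symmetric, $\ \log M^*(n,\epsilon)\le nC-L(\epsilon)\sqrt n+o(\sqrt n)$.*

Together with Theorem III.1, this gives (1), (2) and $C_G=C$.

**Proof.** For a code $\mathcal C=v+J$ with a decoder, let $X$ be the transmitted word, $Y$ the output, and $\mathcal E$ the event of correct decoding. A *block* is a nonempty set $b\subseteq\{1,\dots,n\}$, and $\pi_b$ is the projection onto its coordinates. The word $X_b$ is uniform on a coset of $\pi_bJ$. In particular, $X_j$ is uniform on the coset $S_j=\pi_j\mathcal C$ of $H_j=\pi_jJ$.

*1) A converse for subcodes.*

**Lemma III.6.** *Let $K\le J$, and let $R(\cdot|x)$ be distributions on $\mathcal Y^n$ that depend only on $x+K$. For $\gamma\ge0$,*
$$P\Big(\mathcal E,\ \log\frac{W(Y|X)}{R(Y|X)}\le\log|K|-\gamma\Big)\le e^{-\gamma}.$$

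*Proof.* Let $\mathcal D_x$ be the decoding set of $x$. The probability is at most
$$e^{-\gamma}\frac{|K|}{|J|}\sum_{x\in\mathcal C}R(\mathcal D_x|x).$$
Each of the $|J|/|K|$ cosets of $K$ in $\mathcal C$ contributes at most one to the sum. ∎

*2) Balanced subcodes.* Call a code with a decoder *$\eta$-balanced* if, for every block $b$ and every $z\in G^b$,
$$P(X_b=z\mid\mathcal E)\le|G|^{\eta|b|}P(X_b=z).$$

**Lemma III.7.** *Let $0<\eta\le1$. Every code $\mathcal C_0$ with error probability at most $\epsilon$ contains an $\eta$-balanced code $\mathcal C$ with error probability at most $\epsilon$ and*
$$\log|\mathcal C|\ge\log|\mathcal C_0|-\frac1\eta\log\frac1{1-\epsilon}.$$

*Proof.* Keep the decoding sets fixed. For a coset $\mathcal C\subseteq\mathcal C_0$, let $\sigma(\mathcal C)$ be the average success probability of its words. Choose $\mathcal C$ to maximize $\sigma(\mathcal C)|\mathcal C|^\eta$. Comparison with $\mathcal C_0$ gives $\sigma(\mathcal C)\ge1-\epsilon$ and the size bound.

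If $\mathcal C'=\{x\in\mathcal C:x_b=z\}$ is nonempty, it is a coset with $|\mathcal C|/|\mathcal C'|\le|G|^{|b|}$. Maximality gives $\sigma(\mathcal C')\le|G|^{\eta|b|}\sigma(\mathcal C)$, and Bayes' rule completes the proof. ∎

*3) The cost of dependence.* For a block $b$, put
$$K_{b,B}=\prod_{j\in b}(H_j)_B,\qquad K'_{b,B}=(\pi_bJ)_B\le K_{b,B},$$
$$\Delta_{b,B}=\mathbb E\,D\big(W_{X_b+K'_{b,B}}\,\big\|\,W_{X_b+K_{b,B}}\big)\ge0.$$

**Lemma III.8.** *Let $0<\eta\le1$, and let the code be $\eta$-balanced with error probability at most $\epsilon$. For every partition of the coordinates into blocks of size at most $w$, and every $B$,*
$$\log|J_B|\le\sum_jI_B(S_j)-\sum_b\Delta_{b,B}+O_w(\eta n+\sqrt n).$$

*Proof.* Put
$$\ell_b=\log\frac{W(Y_b|X_b)}{W_{X_b+K'_{b,B}}(Y_b)},\qquad \ell=\sum_b\ell_b.$$
Since $\pi_b(J_B)\le K'_{b,B}$, Lemma III.6 applies to $\ell$ with $K=J_B$. Integrating its bound over $\gamma\ge0$ gives
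$$P(\mathcal E)\log|J_B|\le\mathbb E[\ell\,\mathbf 1_{\mathcal E}]+1.$$

Let $g_b(X_b)=\mathbb E[\ell_b|X]$. This is a relative entropy, so it is nonnegative. Given $X$, the variables $\ell_b$ are independent and bounded by $O(w)$. Thus $\mathbb E|\ell-\sum_bg_b|=O_w(\sqrt n)$. Using $P(\mathcal E)\ge1-\epsilon$ and then balance,
$$\log|J_B|\le\sum_b\mathbb E[g_b\mid\mathcal E]+O_w(\sqrt n)\le|G|^{\eta w}\sum_b\mathbb E\ell_b+O_w(\sqrt n).$$
Finally, $|G|^{\eta w}=1+O_w(\eta)$, and (3) gives $\mathbb E\ell_b=\sum_{j\in b}I_B(S_j)-\Delta_{b,B}$. ∎

Multiply the bound of Lemma III.8 by $\mu_B^*$ and sum over $B$. By (4) and (5),
$$\log|J|\le nC-\sum_b\sum_B\mu_B^*\Delta_{b,B}+O_w(\eta n+\sqrt n).\tag{10}$$
Apply Lemma III.7 to an optimal code with $\eta=n^{-1/2}$, and use (10) with $w=1$. This proves part (a).

*4) Good codes have few dependent blocks.* We turn to part (b). By part (a) and Theorem III.1, the sequence
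$$t_n=\frac{nC-\log M^*(n,\epsilon)}{\sqrt n}$$
is bounded. We must show that $t=\liminf t_n\ge L(\epsilon)$.

Put $\omega=\log\log n$. Apply Lemma III.7 to an optimal code with $\eta=\omega/\sqrt n$. The resulting code $v+J$ satisfies
$$\log|J|\ge nC-t_n\sqrt n-o(\sqrt n).\tag{11}$$
Pass to a subsequence along which $t_n\to t$ and the empirical distribution of $S_1,\dots,S_n$ converges to some $\lambda$. By (4), (11) and Lemma III.8 with $w=1$, every cover satisfies $\langle\mu,I(\lambda)\rangle\ge C$. Hence $\lambda\in\Lambda$.

Assume until Step 8 that $W$ is nondegenerate. Call $b$ *dependent* if $\pi_bJ\ne\prod_{j\in b}H_j$. We claim that
$$\text{any family of disjoint dependent blocks of size at most }w\text{ has }O_w(\omega\sqrt n)\text{ members.}\tag{12}$$

Let $b$ be such a block. By Lemma II.1(c), there is $q$ with $K'_{b,B}\ne K_{b,B}$ for all $B\ni q$. Since $\mu^*$ is a cover, one of these sets has $\mu_B^*>0$. Nondegeneracy then gives $\sum_B\mu_B^*\Delta_{b,B}>0$. For $|b|\le w$ this sum has only finitely many possible values, so it is at least a constant $\kappa_w>0$ independent of $n$. Complete the family to a partition by adding singletons. Comparing (10) with (11) proves (12).

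*5) Conditioning on frequently repeated characters.* The coordinates in (12) cannot simply be discarded, since they may contribute more than $\sqrt n$ to the information density. We control them by conditioning on a small quotient of the code.

Let $\Gamma_j$ be the group of characters of $J$ of the form $\psi\circ\pi_j$, where $\psi$ is a character of $H_j$. Then $|\Gamma_j|\le|G|$. A block $b$ is dependent exactly when there are $\chi_j\in\Gamma_j$ for $j\in b$, not all trivial, whose product is trivial.

Call a nontrivial character *heavy* if it belongs to $\Gamma_j$ for at least $\sqrt n/\omega^2$ indices $j$. Let $F_0$ be the union of a maximal family of disjoint dependent pairs. By (12), $|F_0|=O(\omega\sqrt n)$. By maximality, a nontrivial character belongs to $\Gamma_j$ for at most one $j\notin F_0$. The number of heavy characters is therefore at most
$$\frac{|G|\,|F_0|}{\sqrt n/\omega^2-1}=O(\omega^3).$$
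They generate a group $\Gamma$ of order at most $m^{O(\omega^3)}=n^{o(1)}$. Let $J'\le J$ be the common kernel of the characters in $\Gamma$, and put $U=X+J'$. The characters trivial on $J'$ are exactly those of $\Gamma$, and
$$\log|J'|=\log|J|-o(\log n).\tag{13}$$

Call $b$ *bad* if there are $\chi_j\in\Gamma_j$ for $j\in b$, not all trivial, whose product lies in $\Gamma$. If $b$ is not bad, then $\pi_bJ'=\prod_{j\in b}H_j$.

For fixed $w\ge1$, take a maximal family of disjoint bad blocks of size at most $w$, and let $F_w$ be its union. Assign to each member one product in $\Gamma$ witnessing that it is bad. All but at most $|\Gamma|$ members can be grouped in pairs with equal products. The union of such a pair is a dependent block of size at most $2w$. By (12),
$$|F_w|=O_w(\omega\sqrt n).\tag{14}$$

No block of size at most $w$ outside $F_w$ is bad. Thus, given any value of $U$, any $w$ of the pairs $(X_j,Y_j)$ with $j\notin F_w$ are independent, and each such $X_j$ is uniform on $S_j$.

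*6) The exceptional coordinates.* Put
$$H'_j=\pi_jJ',\qquad S'_j=X_j+H'_j,\qquad \xi_j=\imath_{H'_j}(X_j,Y_j)-I(S'_j).$$
The coset $S'_j$ is a function of $U$. For $j\notin F_w$ we have $H'_j=H_j$ and $S'_j=S_j$.

Fix $B$. The function $x\mapsto\mathbb E[\xi_{j,B}\mid X_j=x]$ has average zero on every coset of $H'_j$ in $S_j$. Its Fourier coefficients therefore vanish at the characters of $H_j$ that are trivial on $H'_j$. Consequently $\mathbb E[\xi_{j,B}|X]$, as a function of $X-v\in J$, is a linear combination of characters in $\Gamma_j\setminus\Gamma$.

For $j\ne k$, the vectors $\xi_j$ and $\xi_k$ are independent given $X$. By orthogonality of characters, $\mathbb E[\xi_{j,B}\xi_{k,B}]=0$ unless $\Gamma_j$ and $\Gamma_k$ share a character outside $\Gamma$. Such a character is nontrivial and not heavy. For each $j$, this leaves at most $|G|\sqrt n/\omega^2$ indices $k$. Since the $\xi_j$ are bounded, (14) gives
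$$\mathbb E\Big\|\sum_{j\in F_w}\xi_j\Big\|^2=O\Big(|F_w|\frac{\sqrt n}{\omega^2}\Big)=O_w(n/\omega).$$

These estimates hold for every fixed $w$. We can therefore choose $w_n\to\infty$ so slowly that $F=F_{w_n}$ satisfies
$$|F|=o(n),\qquad \mathbb E\Big\|\sum_{j\in F}\xi_j\Big\|^2=o(n).\tag{15}$$

*7) The Gaussian limit.* Define
$$N=\frac1{\sqrt n}\sum_{j\notin F}\xi_j,\qquad s_B(U)=\frac1{\sqrt n}\Big(\sum_jI_B(S'_j)-\log|J'_B|\Big).$$
For $\mu\in\mathcal M$ we have $\langle\mu,I(S'_j)\rangle\le C$. Hence (4), (11) and (13) give, for every value $u$ of $U$,
$$h(s(u))\le\frac{nC-\log|J'|}{\sqrt n}\le t_n+o(1).\tag{16}$$

For each $B$, apply Lemma III.6 with
$$K=J'_B,\qquad R(y|x)=\prod_jW_{x_j+(H'_j)_B}(y_j),\qquad\gamma=\log n.$$
This is allowed because $\pi_j(J'_B)\le(H'_j)_B$. By the union bound, with probability at least $1-\epsilon-2^{|T|}/n$,
$$\sum_j\xi_{j,B}+\sqrt n\,s_B(U)>-\log n\quad\text{for all }B.$$
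By (15) and Chebyshev's inequality, the terms with $j\in F$ sum to $o(\sqrt n)$ in probability. Removing them and averaging over $U$, we obtain numbers $\delta_n\to0$ and values $u_n$ with
$$P\big(N_B+s_B(u_n)+\delta_n\ge0\text{ for all }B\ \big|\ U=u_n\big)\ge1-\epsilon-o(1).\tag{17}$$

Given $U=u_n$, the summands of $N$ are bounded, centered and $w_n$-wise independent. Also $n^{-1}\sum_{j\notin F}V(S_j)\to V(\lambda)$. Each fixed mixed moment of $N$ therefore eventually equals that of a sum with fully independent terms, and converges to the corresponding moment of $Z^\lambda$. By the method of moments, the conditional law of $N$ converges to that of $Z^\lambda$.

Tightness and (17) show that $s(u_n)$ is bounded below. Then (16), applied through $\mu^*$, shows that its active coordinates are bounded above. Along a further subsequence they converge to the active coordinates of a vector $s$. The portmanteau theorem for closed sets, applied to (17), gives
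$$P(Z^\lambda_B+s_B\ge0\text{ for all active }B)\ge1-\epsilon.$$
Since $Z^\lambda$ and $-Z^\lambda$ have the same law, $(\lambda,s)$ is feasible in (6). By (16), $L(\epsilon)\le h(s)\le t$.

*8) Symmetric channels.* If $W$ is symmetric, then $\imath_H(x,x\cdot y)=\imath_H(0,y)$. The conditional law of $\imath_{H_j}(X_j,Y_j)$ given $X$ thus does not depend on $X$, so these vectors are independent for every code. Define $\xi_j$ as in Step 6 with $J'=J$, and take $F=\emptyset$. Step 7 then applies unchanged. ∎

## IV. Special Cases

Below, $\mathsf Q$ is the standard Gaussian tail function.

### A. Linear codes

Let $G=\mathbb Z_p$ and $C>0$. Then $T=\{p\}$, and the only optimal coset is $G$. So $C=I(X;Y)$ with $X$ uniform, as in [4]. For a nondegenerate or symmetric channel, (2) becomes
$$\log M^*(n,\epsilon)=nC-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)+o(\sqrt n),$$
where
$$V=\mathbb E\,\mathrm{Var}\Big[\log\frac{W(Y|X)}{W_G(Y)}\,\Big|\,X\Big]+\mathrm{Var}\big[D(W(\cdot|X)\|W_G)\big].$$
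For $p=2$ this covers every channel with distinct rows.

Unstructured codes of uniform composition attain the same first-order rate with only the first term of $V$ [10], [19]. The second term vanishes exactly when the uniform input achieves the Shannon capacity. Otherwise, for $\epsilon<1/2$, shifted linear codes are strictly worse at second order than unstructured codes with the same input distribution.

### B. Symmetric channels over $\mathbb Z_{p^r}$

Here $G_B$ is the subgroup of order $p^{|B|}$. For $S=G$ and $|B|=k$, write $I_k$ and $Z_k$ for the corresponding mean and Gaussian coordinate. Symmetry and (3) give $I_B(S)\le I_{|B|}$ for every $S$.

Every cover has $\sum_B\mu_B|B|\ge r$, and equal weights of total mass $r/k$ on the $k$-element sets form a cover. Hence
$$C=\min_{1\le k\le r}\frac rk I_k,$$
which is the formula of [5].

Suppose $C>0$, and let $\mathcal K$ be the set of minimizing $k$. The optimal covers are those with $\sum_B\mu_B|B|=r$ that are supported on sets with $|B|\in\mathcal K$. For $\lambda\in\Lambda$ and active $B$ we must have $I_B(\lambda)=I_{|B|}$. By the equality case of (3), we may therefore take $\lambda$ concentrated on $G$ in (6). This gives
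$$L(\epsilon)=\min\Big\{t:\ P\Big(\max_{k\in\mathcal K}\frac rkZ_k\le t\Big)\ge1-\epsilon\Big\}.$$
Indeed, the choice $s_B=|B|t/r$ has $h(s)=t$. Conversely, the equal-weight covers give $h(s)\ge(r/k)\min_{|B|=k}s_B$ for each $k\in\mathcal K$.

### C. A noncyclic group

Let $G=\mathbb Z_2\oplus\mathbb Z_2$ and $\mathcal Y=\{0,1\}$. Input $00$ produces $0$, input $11$ produces $1$, and the other inputs produce a fair bit. The code $\{00,11\}^n$ has no errors, and (5) gives $C=\log2$.

The uniform input on $G$ carries half a bit. A uniform input on a coset of either coordinate subgroup carries less than $0.32$ bits. Time sharing among cosets of product subgroups therefore yields at most half the capacity. The upper bound stated in [6], evaluated on the two coordinate subgroups, is below $0.64$ bits. The maximum in (5) must thus include subgroups such as the diagonal.

### D. A degenerate channel

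Let $G=\mathbb Z_5$ and $\mathcal Y=\{0,1\}$. Inputs $0$ and $1$ are received without error, and the other inputs produce a fair bit. The information density is $\log2$ with probability $2/5$ and zero otherwise. Hence
$$C=\tfrac25\log2,\qquad L(\epsilon)=\tfrac{\sqrt6}5(\log2)\,\mathsf Q^{-1}(\epsilon).$$

Now send each symbol $x$ as the pair $(x,x+2)$. This map takes shifted group codes to shifted group codes. For uniform $x$ the output pair is uniform, and its information density is $\log2$ with probability $4/5$ and zero otherwise. Theorem III.1, applied to $\lfloor n/2\rfloor$ uses of the paired channel, gives
$$\log M^*(n,\epsilon)\ge nC-\tfrac{\sqrt2}5(\log2)\,\mathsf Q^{-1}(\epsilon)\sqrt n-o(\sqrt n).$$
For $\epsilon<1/2$ this exceeds the right side of (2). The hypothesis of Theorem III.5(b) therefore cannot be omitted.

## V. Conclusion

Shifted Abelian group codes satisfy a strong converse, with remainder $O(\sqrt n)$, on every discrete memoryless channel. On symmetric and nondegenerate channels their exact second-order coefficient is (6), and random affine encoders with time sharing over cosets attain it. On some degenerate channels, short parity checks reduce the variance at no cost in rate. The exact coefficient for general degenerate channels remains open.

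## References

[1] P. Elias, "Coding for noisy channels," *IRE Conv. Rec.*, 1955.

[2] R. L. Dobrushin, "Asymptotic optimality of group and systematic codes for some channels," *Theory Probab. Appl.*, 1963.

[3] R. Ahlswede, "Group codes do not achieve Shannon's channel capacity for general discrete channels," *Ann. Math. Statist.*, vol. 42, 1971.

[4] R. Ahlswede and J. Gemma, "Bounds on algebraic code capacities for noisy channels, I and II," *Inform. Control*, 1971.

[5] G. Como and F. Fagnani, "The capacity of finite Abelian group codes over symmetric memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] A. G. Sahebi and S. S. Pradhan, "On the capacity of Abelian group codes over discrete memoryless channels," arXiv:1102.3243.

[7] A. G. Sahebi and S. S. Pradhan, "Abelian group codes for channel coding and source coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[8] J. C.-J. Pang, S. S. Pradhan and H. Mahdavifar, "Abelian group codes for classical and classical-quantum channels: One-shot and asymptotic rate bounds," arXiv:2406.13243.

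[9] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," *Trans. Third Prague Conf. Inf. Theory*, 1962.

[10] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[11] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[12] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[13] G. Dueck, "The strong converse to the coding theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, 1981.

[14] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, 1982.

[15] O. Kosut, "A second-order converse bound for the multiple-access channel via wringing dependence," arXiv:2007.15664.

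[16] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[17] V. M. Sidel'nikov, "Weight spectrum of binary Bose–Chaudhuri–Hocquenghem codes," *Probl. Inf. Transm.*, 1971.

[18] I. Kaplansky, *Infinite Abelian Groups*, University of Michigan Press, 1954.

[19] J. Scarlett, A. Martinez and A. Guillén i Fàbregas, "Mismatched decoding: Error exponents, second-order rates and saddlepoint approximations," arXiv:1303.6166.

## Appendix

### A. Proof of Lemma II.1

Part (a) follows from the definition. Part (d) holds because an exchange does not increase any $\beta_p(t)$.

For (b), it suffices by (a) to take $A=\mathbb Z_{p^u}$. In the definition of $A_B$, the summands for other primes vanish. The summand for $p^t$ has order $p^e$, where
$$e=\max\{0,\ \min(t,u)-t+\beta_p(t)\}.$$
Since $\beta_p$ has increments in $\{0,1\}$, we have $e\le\beta_p(u)$, with equality at $t=u$. The subgroups of $A$ form a chain, so $|A_B|=p^{\beta_p(u)}$. This is (b).

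For (c), parts (a) and (b) with $B=\{q\}$ give $\rho_q(A')\le\rho_q(A)$ for every $q$. Since $|A'|<|A|$, the inequality is strict for some $q$. Then (b) gives $|A'_B|<|A_B|$ for all $B\ni q$.

For (e), put $E(H)=\{\varphi(a):\varphi\in\mathrm{Hom}(A,H)\}$. This is a subgroup of $H$. It commutes with direct sums, and any homomorphism $H\to H'$ maps $E(H)$ into $E(H')$.

Write $|E(\mathbb Z_{p^t})|=p^{e_p(t)}$, with $e_p(0)=0$. An injection $\mathbb Z_{p^{t-1}}\to\mathbb Z_{p^t}$ gives $e_p(t-1)\le e_p(t)$. A surjection in the other direction gives $e_p(t)\le e_p(t-1)+1$. Let
$$B=\{p^t\in T:e_p(t)>e_p(t-1)\}.$$
Then $\beta_p=e_p$, so $E(H)=H_B$ for cyclic groups of prime power order, and hence for all $H$. The identity map of $A$ shows that $a\in E(A)=A_B$. ∎

### B. Proof of Lemma III.2

Put $f_B^+=\max(f_B,0)$. Maximize $\sum_{q\in T}z_q$ subject to $z_q\ge0$ and $\sum_{q\in B}z_q\le f_B^+$ for all $B$. The dual program minimizes $\langle\mu,f^+\rangle$ over $\mu\ge0$ with $\sum_{B\ni q}\mu_B\ge1$. Truncating the entries of $\mu$ at one preserves feasibility and does not increase the objective. The common value is therefore $\Phi(f^+)\ge\Phi(f)$.

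Take an optimal $z$. If $z_{p^t}<z_{p^{t+1}}$, swap these two entries. Constraints containing both indices or neither are unchanged. The other constraints form exchange pairs $(B,B')$. The sum over $B'$ decreases. The new sum over $B$ equals the old sum over $B'$, which is at most $f^+_{B'}\le f^+_B$. So the swap preserves feasibility, and we may assume $z_p\ge z_{p^2}\ge\cdots$ for each $p$.

Put $k_{p,t}=\lfloor z_{p^t}/\log p\rfloor$ for $p^t\in T$, and $k_{p,t}=0$ for larger $t$. Let
$$J=\bigoplus_{p^t\in T}\mathbb Z_{p^t}^{\,k_{p,t}-k_{p,t+1}}.$$
Then $z_{p^t}-\log p\le\rho_{p^t}(J)\le z_{p^t}$. Since $\sum_{p^t\in T}\log p=\log m$, both claims follow from Lemma II.1(b). ∎

### C. Proof of Lemma III.4

If the rows of $W$ are linearly independent, so are those of each tensor power. Distinct input distributions then give distinct output distributions, which proves the first claim.

For the second, fix $y\in\mathcal Y$ and regard $\tau_g=W(y|g)$, $g\in G$, as variables. For $x,K,K'$ as in Definition III.1,
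$$W_{x+K}(y,\dots,y)=\frac1{|K|}\prod_{j=1}^w\ \sum_{g\in x_j+K_j}\tau_g.$$
The lexicographically leading monomial of this polynomial has coefficient $1/|K|$. Every coefficient of $W_{x+K'}(y,\dots,y)$ is an integer multiple of $1/|K'|$, which exceeds $1/|K|$. The two polynomials are therefore different, and they agree only on a set of channels of measure zero. There are countably many choices of $(w,x,K,K')$, so almost every channel is nondegenerate. ∎
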